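# Preconditioning Raviart–Thomas tide models with a diagonally dominant matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds for preconditioned implicit steps of the linearized rotating shallow water equations grow with the ratio of the time step to the Rossby number. We replace this ratio by a mesh Péclet number Pe, which measures the cell-to-cell variation of the Coriolis parameter divided by the depth. The setting is lowest-order Raviart–Thomas elements on shape-regular triangulations with impermeable coasts, with depth and drag varying by bounded factors between neighboring cells. For Pe ≤ 1 we construct a preconditioner whose convergence rate is independent of the mesh size, time step, drag, Rossby number and Burger number, whether or not the mesh resolves the deformation radius. Its only global operation is a solve with a sparse diagonally dominant matrix. For polynomially bounded data and any Pe, this gives a randomized solver using $(1+\mathrm{Pe})N\log^{O(1)}N$ arithmetic operations on $N$ triangles. Removing the dependence on Pe would give an almost quadratic algorithm for dense, polynomially conditioned linear systems.

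## 1. Introduction

Ocean tides are commonly computed from the linearized rotating shallow water equations with drag, on triangular meshes fitted to the coast. Mixed finite elements suit this problem. They conserve mass and support steady geostrophic states [12], and their long-time behavior under drag is understood [10]. Implicit time-stepping removes the stability restriction due to gravity waves, at the price of a large nonsymmetric system in every step.

Kirby and Kernell [20] sought a preconditioner for this system that is insensitive to all of its parameters. In a weighted $H(\mathrm{div})\times L^2$ norm they proved a uniform inf-sup bound and the continuity bound $\max\{2,1+k/\epsilon\}$, where $2k$ is the time step and $\epsilon$ the Rossby number. They read this as a time scale that the step must resolve. The same factor appears in the multi-layer theory of Cotter, Kirby and Morris [11].

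Hybridized solvers retain the Coriolis term and perform well in experiments [4, 15]. Bauer, Cotter and Hope-Collins [3] observe robustness of a monolithic multigrid method for the linear equations and note that an analysis is lacking. Two-level theory for nonsymmetric problems [7] needs a coarse problem that grows with the skew term. Classical nested dissection [22] is insensitive to the parameters but takes $O(N^{3/2})$ operations on a planar mesh of $N$ triangles.

We show that, for lowest-order Raviart–Thomas elements, a nearly optimal solver does not need the time step to resolve the Rossby number. Let $f$ be the Coriolis parameter and $H$ the depth. Our bounds involve the parameters only through a mesh Péclet number Pe. It vanishes when $f/H$ is constant, is $O(hk/\epsilon)$ for Lipschitz $f/H$ and mesh size $h$, and is always $O(k/\epsilon)$. We assume shape regularity, impermeable coasts, and bounded local variation of depth and drag. Graded meshes, islands, polyhedral spheres and sign changes of $f$ are allowed.

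For $\mathrm{Pe}\le1$, Theorem 3.1 gives a uniformly convergent preconditioner for an equivalent hybrid system. For polynomially bounded data and any Pe, Theorem 4.1 gives a randomized solver of total cost $(1+\mathrm{Pe})N\log^{O(1)}N$. Neither result needs a coarse mesh or a resolved deformation radius. Theorem 4.2 shows that at large Pe the tide system can encode any dense, polynomially conditioned system with order $\sqrt N$ unknowns.

The construction uses hybridization [1], least-squares stabilization [18], and the auxiliary space method [24, 25, 17]. Boman, Hendrickson and Vavasis [6] reduced symmetric finite element systems to diagonally dominant ones. The nonsymmetric solver that we call, and the practice of measuring a nonsymmetric approximation against its symmetric part, are due to Cohen et al. [8, 9]. Our contribution is an auxiliary problem that is diagonally dominant and reproduces the discrete Coriolis form up to a uniformly bounded error. It has to carry currents along coasts, the spurious Coriolis modes discussed in [23], and three-color vertex patterns. These patterns solve the triangle equation of Dynnikov and Novikov [14], and we use their observation that its holonomy consists of permutations.

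Section 2 describes the model. Section 3 constructs and analyzes the preconditioner. Section 4 treats cost, higher-order elements and the reduction from dense systems, and Section 5 concludes.

## 2. Description of the finite element tide model

The nondimensional equations for the momentum $u$ and elevation $\eta$ are

$$
\frac1H u_t+\frac f{\epsilon H}u^\perp+\frac\beta{\epsilon^2}\nabla\eta+\frac CH u=F,\qquad \eta_t+\nabla\cdot u=0\quad\text{in }\Omega,
$$

with $u\cdot n=0$ on the coast $\partial\Omega$. Here $u^\perp=(-u_2,u_1)$, $\beta>0$ is the Burger number, $C\ge0$ is the drag, and $|f|\le1$. The domain is a polygon or an oriented polyhedral surface, possibly without boundary.

Let $V_h$ be the lowest-order Raviart–Thomas space with zero normal trace, and let $W_h$ be the piecewise constants [5]. Put $k=\Delta t/2$ and

$$
\mathsf a=\frac{1+Ck}H,\qquad \mathsf b=\frac{fk}{\epsilon H},\qquad \mu=\frac{\beta k^2}{\epsilon^2}.
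$$

A Crank–Nicolson step [20] asks for $(u,\eta)\in V_h\times W_h$ with

$$
(\mathsf au,v)+(\mathsf bu^\perp,v)-\frac{\beta k}{\epsilon^2}(\eta,\nabla\cdot v)=(F_1,v),\qquad
(\eta,w)+k(\nabla\cdot u,w)=(F_2,w)
$$

for all $(v,w)\in V_h\times W_h$. Eliminating $\eta$ cell by cell leaves

$$
A(u,v):=(\mathsf au,v)+(\mathsf bu^\perp,v)+\mu(\nabla\cdot u,\nabla\cdot v)=\ell(v),\qquad v\in V_h. \tag{1}
$$

We identify matrices with forms by $B(x,x')=x'\cdot Bx$. We write $\|x\|_B^2=B(x,x)$ even when $B$ is nonsymmetric. The error in $(\sqrt\beta/\epsilon)\eta$, measured in $L^2$, is at most the error in $u$ measured in $\|\cdot\|_A$. So it suffices to solve (1).

The *star* of a vertex is the union of the triangles containing it. We assume the following throughout.

- **(A1)** The mesh is conforming, its angles are bounded below, and each star is a single fan of boundedly many triangles.
- **(A2)** The ratio $\sup\mathsf a/\inf\mathsf a$ over each star is bounded.

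The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ in Section 3 depend only on these bounds. Define

$$
\mathrm{Pe}=\max_{\text{stars}}\frac{\sup\mathsf b-\inf\mathsf b}{\inf\mathsf a}. \tag{2}
$$

For $u=\nabla^\perp\psi$, the form (1) is a convection–diffusion form with diffusivity $\mathsf a$ and speed $|\nabla\mathsf b|$, which explains the name. Since $|\mathsf b|\le(k/\epsilon)\mathsf a$, we have $\mathrm{Pe}\lesssim k/\epsilon$. For Lipschitz $f/H$ we also have $\mathrm{Pe}\lesssim(hk/\epsilon)\|H\|_\infty\operatorname{Lip}(f/H)$. The constant coefficients in the linear experiments of [20] give $\mathrm{Pe}=0$.

## 3. Preconditioning

In this section $\mathrm{Pe}\le1$.

### 3.1. Auxiliary spaces that retain a skew term

We first adapt the fictitious space lemma [24] so that it allows an arbitrarily large skew part.

**Lemma 3.1.** *Let $\mathcal A$ be a form on $X$ with positive definite symmetric part. On a second space $\tilde X$, let $\tilde U$ be symmetric positive definite and $\tilde K$ skew. Suppose that a linear map $\mathcal R:\tilde X\to X$ satisfies*

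$$
|\mathcal A(\mathcal R\xi,\mathcal R\xi')-\tilde K(\xi,\xi')|\le\gamma_1\|\xi\|_{\tilde U}\|\xi'\|_{\tilde U},\qquad
\|x\|_*:=\min_{\mathcal R\xi=x}\|\xi\|_{\tilde U}\le\gamma_2\|x\|_{\mathcal A}.
$$

*For $t\ge\gamma_1^2\gamma_2^2$, put $\tilde L=t\tilde U+\tilde K$ and $B=\mathcal R\tilde L^{-1}\mathcal R^T$. Then*

$$
\|I-B\mathcal A\|_*^2\le1-\frac1{t\gamma_2^2},\qquad \|x\|_{\mathcal A}\le\sqrt{\gamma_1}\,\|x\|_*.
$$

*Applying $\tilde L^{-1}$ with relative error $\delta$ in $\|\cdot\|_{\tilde U}$ increases the contraction factor by at most $2\delta$.*

*Proof.* Taking $\xi'=\xi$ gives the second inequality. Let $\xi$ be the minimal preimage of $x$, and put

$$
Z=\mathcal R^T\mathcal A\mathcal R-\tilde K,\qquad \xi^+=\xi-\tilde L^{-1}\mathcal R^T\mathcal Ax.
$$

Then $\mathcal R\xi^+=(I-B\mathcal A)x$ and $\tilde L\xi^+=(t\tilde U-Z)\xi$. Testing with $\xi^+$ removes $\tilde K$ from the left side. Since $Z(\xi,\xi)=\|x\|_{\mathcal A}^2$,

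$$
t^2\|\xi^+\|_{\tilde U}^2\le\|(t\tilde U-Z)\xi\|_{\tilde U^{-1}}^2\le(t^2-2t\gamma_2^{-2}+\gamma_1^2)\|\xi\|_{\tilde U}^2 .
$$

This is the first inequality. The exact correction $\xi-\xi^+$ has norm at most $2\|x\|_*$, which gives the last claim. ∎

For $U$ symmetric positive definite and $K$ skew, we write $B\approx U+K$ if

$$
B(x,x)\gtrsim\|x\|_U^2,\qquad |B(x,x')-K(x,x')|\lesssim\|x\|_U\|x'\|_U .
$$

This relation is preserved by assembly. It is also preserved by inversion.

**Lemma 3.2.** *If $B\approx B_0=U+K$, then $B^{-1}\approx B_0^{-1}$.*

*Proof.* The form $Z=B-B_0$ is bounded in $\|\cdot\|_U$. Put $v=B^{-1}x$ and $v_0=B_0^{-1}x$. Testing $B(v-v_0)=-Zv_0$ and $B_0(v-v_0)=-Zv$ with $v-v_0$ gives $\|v\|_U\simeq\|v_0\|_U$. Hence

$$
x\cdot B^{-1}x\simeq\|v_0\|_U^2=x\cdot B_0^{-1}x.
$$

The same argument applies to the transposes. Finally,

$$
|x'\cdot(B^{-1}-B_0^{-1})x|=|B^{-T}x'\cdot Zv_0|\lesssim\|x'\|_{B_0^{-1}}\|x\|_{B_0^{-1}}.\qquad∎
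$$

### 3.2. Partial hybridization

Number the vertices of a triangle $T$ counterclockwise, modulo 3, with edge $i$ opposite vertex $i$. Let $u_T\in\mathbb R^3$ hold the outward fluxes. On $\mathbb R^3$, let $\Pi_0$ be the orthogonal projection onto constants, let $\Pi_1=I-\Pi_0$, and put

$$
(Jx)_i=(x_{i+1}-x_{i-1})/\sqrt3 .
$$

Then $J$ is skew and $J^2=-\Pi_1$.

Let $a_T$ be the mean of $\mathsf a$ on $T$, let $b_T$ be the mean of $-\mathsf b/(2\sqrt3)$, and put $\alpha_T=a_T+\mu/|T|$. The basis functions $\phi_i=(\mathbf x-\mathbf x_i)/(2|T|)$ satisfy $\int_T\phi_i^\perp\cdot\phi_{i+1}=1/6$, and $\|u\|_{L^2(T)}\simeq|u_T|$. Since $\mathrm{Pe}\le1$, the element matrix of (1) therefore satisfies

$$
A_T\approx(\alpha_T\Pi_0+a_T\Pi_1)+b_TJ. \tag{3}
$$

Define

$$
g_T=(a_T^2+b_T^2)^{-1/2},\quad \sigma_T=a_Tg_T^2,\quad \nu_T=b_Tg_T^2,\quad \kappa_T=\min\{\alpha_T^{-1},\alpha_Tg_T^2\}.
$$

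Each of $a,\alpha,g,\sigma,\kappa$ has comparable values on triangles $T,S$ that share a vertex, so we drop subscripts in estimates. The definitions and the identity $\sigma-\mathrm i\nu=1/(a+\mathrm ib)$ give

$$
\sigma,\ \kappa,\ |\nu|\le g,\qquad g\le\sigma+\nu^2/g,\qquad|\nu_T-\nu_S|\lesssim\sigma. \tag{4}
$$

Call $T$ *resolved* if $\alpha_T\sigma_T\ge1$, that is, if $b_T^2|T|\le\mu a_T$. For constant coefficients this says, up to a fixed factor, that $T$ is smaller than the damped deformation radius $\sqrt{\beta H(1+Ck)}/|f|$. We have

$$
\kappa_T\le\sigma_T\ \text{ if $T$ is resolved},\qquad\sigma_T\le\kappa_T\ \text{ otherwise}. \tag{5}
$$

Call $T$ a *flux triangle* if $\alpha_T<|b_T|$ and no vertex of $T$ belongs to a resolved triangle. All others are *trace triangles*. Let $\Gamma$ be the set of edges separating the two types. Three facts follow.

- On trace triangles $\alpha g\gtrsim1$, so $\kappa\simeq1/\alpha$.
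- On flux triangles $\alpha g<1$, so $\kappa=\alpha g^2$. Also $|b|>a$, so $|\nu|\simeq g$.
- In a star containing both types, all triangles are unresolved and $\kappa\simeq g$.

Split the load into element vectors $\ell_T$, assigning each edge to one adjacent triangle. Equation (1) says that $\lambda_T=A_Tu_T-\ell_T$ is single-valued on interior edges. We take the following unknowns.

- On a trace triangle, $x_T=\lambda_T$. Two trace triangles share the value on their common edge.
- On a flux triangle, $x_T$ is defined by $u_{T,e}=-\nu_ex_{T,e}$, where $\nu_e$ is the value of $\nu$ on a fixed flux triangle containing $e$. Two flux triangles have opposite values on their common edge, and $x_{T,e}=0$ on the coast.

An edge in $\Gamma$ thus carries two unknowns. Call the resulting space $X$.

When we discuss an edge $e$ of $T$, the labels 1 and 2 denote its endpoints in the counterclockwise order of $T$. The triangle across $e$ is $S$, and the labels denote the same two points in $S$. On $\Gamma$, $T$ is the trace triangle, so $\nu_e=\nu_S$. For real or complex quantities $\xi,\zeta$ depending linearly on the unknown, with primes marking the test function, we write

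$$
\xi\wedge\zeta=\operatorname{Re}(\xi\bar\zeta'-\zeta\bar\xi').
$$

Impose flux balance on the edges of trace triangles, and continuity of $\lambda$ on the interior edges of flux triangles. This gives a system $\mathcal Hx=\Phi$ equivalent to (1), with

$$
\mathcal H(x,x')=\sum_{\rm trace}x_T'\cdot A_T^{-1}x_T+\sum_{\rm flux}u_T'\cdot A_Tu_T+\sum_{e\in\Gamma}\nu_S\,x_{T,e}\wedge x_{S,e},
$$

$$
\Phi(x')=\sum_{\rm flux}u_T'\cdot\ell_T-\sum_{\rm trace}x_T'\cdot A_T^{-1}\ell_T .
$$

**Proposition 3.1.** *We have $\mathcal H\approx U_0+K_0$, where*

$$
U_0(x,x)=\sum_T\big(\kappa_T|\Pi_0x_T|^2+\sigma_T|\Pi_1x_T|^2\big),
$$

$$
K_0(x,x')=-\sum_{\rm trace}\nu_T\,x_T'\cdot Jx_T+\sum_{\rm flux}\nu_T\,x_T'\cdot Jx_T+\sum_{e\in\Gamma}\nu_S\,x_{T,e}\wedge x_{S,e}.
$$

*Proof.* The inverse of the right side of (3) is $\alpha_T^{-1}\Pi_0+\sigma_T\Pi_1-\nu_TJ$. Lemma 3.2 therefore handles the trace triangles.

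On a flux triangle, (4) gives $u_T=-\nu_Tx_T+O(\sigma|x_T|)$. Also $|u_T|\simeq g|x_T|$ and $|A_T|\lesssim1/g$. Hence

$$
u_T'\cdot A_Tu_T=\nu_T^2\,x_T'\cdot A_Tx_T+O(\sigma|x_T||x_T'|). \tag{6}
$$

We have $\nu^2\alpha\simeq\kappa$, $\nu^2a\simeq\sigma$ and $\nu_T^2b_T=\nu_T+O(\sigma)$. By (5), the local term of $U_0$ controls $\sigma|x_T|^2$. This proves the upper bound. For the lower bound, $u_T\cdot A_Tu_T\gtrsim a|u_T|^2\simeq\sigma|x_T|^2$. Then (3) and (6) show that $u_T\cdot A_Tu_T$ also controls $\kappa|\Pi_0x_T|^2$. ∎

### 3.3. A weighted norm for the hybrid system

Let $D$ be the diagonal matrix whose entry for an unknown on $e$ is $g_e$, the value of $g$ on an adjacent triangle. We precondition

$$
\mathcal Ax=(I+\mathcal H^TD^{-1})\Phi,\qquad \mathcal A=\mathcal H+\mathcal H^TD^{-1}\mathcal H. \tag{7}
$$

This sparse system has the same unique solution as $\mathcal Hx=\Phi$. The added term penalizes certain jumps, which we now identify.

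Regard $x_T$ as the edge midpoint values of a linear function. Its *corner values* are $c_{T,i}=x_{T,i+1}+x_{T,i-1}-x_{T,i}$. Direct calculation gives

$$
x_{T,e}=\frac{c_{T,1}+c_{T,2}}2,\qquad-(Jx_T)_e=\frac{c_{T,1}-c_{T,2}}{2\sqrt3},\qquad
-x_T'\cdot Jx_T=\frac1{4\sqrt3}\sum_ic_{T,i}\wedge c_{T,i+1}. \tag{8}
$$

With $\omega=e^{2\pi\mathrm i/3}$, define

$$
j_e=\begin{cases}
c_{T,1}-c_{S,1}=-(c_{T,2}-c_{S,2}),&T,S\text{ both trace},\\
c_{T,1}+c_{S,1}=-(c_{T,2}+c_{S,2}),&T,S\text{ both flux},\\
(c_{T,1}-\mathrm ic_{S,1})-\omega(c_{T,2}-\mathrm ic_{S,2}),&e\in\Gamma,\\
c_{T,1}-c_{T,2},&e\text{ coastal, }T\text{ trace},\\
0,&e\text{ coastal, }T\text{ flux}.
\end{cases}
$$

**Proposition 3.2.** *For $x,x'\in X$,*

$$
\|x\|_{\mathcal A}^2\simeq\|x\|_{U_0}^2+\|K_0x\|_{D^{-1}}^2\simeq\|x\|_{U_0}^2+\sum_eg_e|j_e|^2\lesssim\|x\|_D^2, \tag{9}
$$

$$
|\mathcal A(x,x')-K_0(x,x')|\lesssim\|x\|_{\mathcal A}\|x'\|_{\mathcal A}. \tag{10}
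$$

*Proof.* By (4), $\|x\|_{U_0}\lesssim\|x\|_D$. Proposition 3.1 then gives $\|(\mathcal H-K_0)x\|_{D^{-1}}\lesssim\|x\|_{U_0}$. The first equivalence, the last inequality in (9), and (10) follow.

In the rows of $K_0x$ belonging to an interior edge $e$, replace $\nu_T$ by $\nu=\nu_S$. The change is $O(\sigma|\Pi_1x_T|)$, and these changes have total $D^{-1}$-norm $O(\|x\|_{U_0})$. By (8), the row becomes $\pm\nu j_e/\sqrt3$ if $T$ and $S$ have the same type. On $\Gamma$ the two rows become

$$
\frac\nu2\Big[\frac{c_{T,1}-c_{T,2}}{\sqrt3}-c_{S,1}-c_{S,2}\Big],\qquad
\frac\nu2\Big[\frac{c_{S,1}-c_{S,2}}{\sqrt3}+c_{T,1}+c_{T,2}\Big].
$$

The first minus $\mathrm i$ times the second is $\nu e^{-\mathrm i\pi/3}j_e/\sqrt3$. A coastal row equals $\nu_Tj_e/(2\sqrt3)$.

This proves the second equivalence with $\nu^2/g$ in place of $g_e$. On $\Gamma$ we have $\nu^2/g\simeq g$. On every other edge, $|j_e|$ is bounded by the values of $|\Pi_1x|$ on the adjacent triangles. So $U_0$ controls $\sigma|j_e|^2$ there, and $g\le\sigma+\nu^2/g$ finishes the proof. ∎

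### 3.4. The auxiliary problem

Within one type of triangle, fields without jumps are determined by vertex values. On unresolved triangles, the fields of lowest energy also have corner values summing to zero. We encode both features in one complex number per vertex.

At each vertex $z$, number the triangles consecutively as $T_z^0,T_z^1,\dots$. At a coastal vertex, start with the triangle whose coastal edge ends at $z$. Call $z$ *scalar* if it is coastal or belongs to a resolved triangle. Define the real vector space $Y=\bigoplus_zY_z$ by

$$
Y_z=\begin{cases}\mathbb R\omega,&z\text{ scalar},\\ \mathbb C,&z\text{ not scalar, with an even number of triangles},\\ \mathbb R,&z\text{ not scalar, with an odd number of triangles}.\end{cases}
$$

At a scalar vertex we write $y_z=s_z(1-\mathrm i\sqrt3)$. For $T=T_z^m$, put $y_{T,z}=y_z$ if $m$ is even and $y_{T,z}=\bar y_z$ if $m$ is odd. If $z$ lies in no resolved triangle, then $y_{S,z}=\overline{y_{T,z}}$ across every interior edge at $z$. This includes all vertices of flux triangles.

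Let $\pi_T$ be $\operatorname{Re}$ on trace triangles and $\operatorname{Im}$ on flux triangles. Define $R:Y\to X$ by

$$
(Ry)_{T,e}=\tfrac12\pi_T(y_{T,1}+y_{T,2}),
$$

except that the value is zero on coastal edges of flux triangles. Real parts agree between neighbors, and imaginary parts change sign between flux triangles, so $Ry\in X$.

For a coastal edge, let $\theta_e=-1$ if $T$ is a flux triangle and endpoint 1 has an odd number of triangles. Let $\theta_e=1$ otherwise. The symmetric auxiliary form is

$$
\begin{aligned}
U_Y(y,y)={}&\sum_{T\text{ resolved}}\sum_i\big(\sigma_T|y_i-y_{i+1}|^2+\kappa_T|y_i|^2\big)\\
&+\sum_{T\text{ unresolved}}\sum_i\big(\kappa_T|y_{T,i}-\omega y_{T,i+1}|^2+\sigma_T|y_i|^2\big)
+\sum_{e\text{ coastal}}g_T|y_1-\theta_ey_2|^2 .
\end{aligned} \tag{11}
$$

Let $E_r$ be the set of interior edges that belong to a resolved triangle. The skew auxiliary form is given by

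$$
\begin{aligned}
16\sqrt3\,K_Y(y,y')={}&\sum_{e\in E_r}(\nu_T-\nu_S)\,y_1\wedge y_2+4\sum_{e\in\Gamma}\nu_T\,y_{T,1}\wedge\omega y_{T,2}\\
&+\sum_{\substack{e\text{ coastal}\\T\text{ trace}}}\nu_T\,y_1\wedge y_2-3\sum_{\substack{e\text{ coastal}\\T\text{ flux}}}\nu_T\,y_1\wedge\theta_ey_2 .
\end{aligned} \tag{12}
$$

The next two propositions supply the hypotheses of Lemma 3.1.

**Proposition 3.3.** *For $y,y'\in Y$,*

$$
\|Ry\|_{\mathcal A}\lesssim\|y\|_{U_Y},\qquad|K_0(Ry,Ry')-K_Y(y,y')|\lesssim\|y\|_{U_Y}\|y'\|_{U_Y}.
$$

*Proof.* Let $x_T^+$ have corner values $\pi_Ty_{T,i}$. Then $(Ry)_T=x_T^+-d_T$, where $d_T$ is supported on the coastal edges of flux triangles. On such an edge, $T$ is the first triangle at endpoint 2 and the last at endpoint 1. The corner values of $x_T^+$ there are therefore

$$
r_1=\sqrt3\,\theta_es_1,\qquad r_2=-\sqrt3\,s_2, \tag{13}
$$

and $d_{T,e}=(r_1+r_2)/2$. The last sum in (11) controls $\sum g|d_T|^2$.

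For the first estimate we may thus evaluate the third expression in (9) on $x^+$. On resolved triangles the corner values are $s_i$, and (11) controls the terms of $U_0$ directly. On unresolved triangles we use $|x_T^+|\lesssim\sum_i|y_i|$ and

$$
(1-\omega)\sum_iy_{T,i}=\sum_i(y_{T,i}-\omega y_{T,i+1}).
$$

Jumps vanish between triangles of the same type, and equal $s_1-s_2$ on coastal edges of trace triangles. On $\Gamma$ they equal $y_{T,1}-\omega y_{T,2}$, and there $T$ is unresolved with $\kappa\simeq g$. This proves the first estimate.

For the second, use the last identity in (8) and collect the terms of $K_0$ by edges.

*Interior edges between triangles of one type.* A trace edge contributes

$$
\frac{\nu_T-\nu_S}{4\sqrt3}\operatorname{Re}y_1\wedge\operatorname{Re}y_2 .
$$

On $E_r$ both endpoints are scalar, so $y_1\wedge y_2=4s_1\wedge s_2$ and this is the term in (12). A flux edge contributes the negative of the same expression with imaginary parts. Off $E_r$, both contributions are bounded by (4) and the terms $\sigma|y_i|^2$ in (11).

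*Coastal edges.* A trace triangle contributes $\nu_T\,s_1\wedge s_2/(4\sqrt3)$, as in (12). On a flux triangle, $x^+$ contributes $-\nu_T\,r_1\wedge r_2/(4\sqrt3)$. By (8), the cross terms between $x^+$ and $d$ add

$$
\frac{\nu_T}{4\sqrt3}(r_1-r_2)\wedge(r_1+r_2)=\frac{2\nu_T}{4\sqrt3}\,r_1\wedge r_2 .
$$

By (13) the sum is $-3\theta_e\nu_T\,s_1\wedge s_2/(4\sqrt3)$, again as in (12). The remaining term $\nu_T\,d_T'\cdot Jd_T$ is $O(g|d_T||d_T'|)$.

*Edges in $\Gamma$.* Replace $\nu_S$ by $\nu_T$. The error is again controlled by the terms $\sigma|y_i|^2$. Put $\xi_i=y_{T,i}$ and $j=\xi_1-\omega\xi_2$. The corner values are $\operatorname{Re}\xi_i$ in $T$ and $-\operatorname{Im}\xi_i$ in $S$. The two triangles and the coupling term contribute $\nu_T/(4\sqrt3)$ times

$$
\xi_1\wedge\xi_2+\sqrt3\operatorname{Im}\big[(\xi_1+\xi_2)\overline{(\xi_1'+\xi_2')}\big]
=\xi_1\wedge\omega\xi_2+\sqrt3\operatorname{Im}(j\bar j').
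$$

To check this identity, write each side as the real part of a sesquilinear form. On both sides the diagonal coefficients are $-\mathrm i\sqrt3$, the coefficient of $\xi_1\bar\xi_2'$ is $1-\mathrm i\sqrt3$, and that of $\xi_2\bar\xi_1'$ is $-1-\mathrm i\sqrt3$. The first term on the right is the one in (12). The second is controlled by (11), since $|\nu|\lesssim\kappa$ on $\Gamma$. ∎

**Proposition 3.4.** *For every $x\in X$ there is $y\in Y$ with*

$$
\|x-Ry\|_D+\|y\|_{U_Y}\lesssim\|x\|_{\mathcal A}.
$$

*Proof.* Put $q_T=c_T+\mathrm iJc_T$ on trace triangles and $q_T=\mathrm i(c_T+\mathrm iJc_T)$ on flux triangles. Then

$$
\pi_Tq_T=c_T,\qquad|q_{T,i}-\omega q_{T,i+1}|=|\Pi_0x_T|. \tag{14}
$$

We claim that, for an endpoint $z$ of an interior edge and for a coastal edge respectively,

$$
|q_{S,z}-\overline{q_{T,z}}|\lesssim|j_e|+|\Pi_0x_T|+|\Pi_0x_S|,\qquad
\operatorname{dist}(q_{T,2},\mathbb R\omega)\lesssim|j_e|+|\Pi_0x_T|. \tag{15}
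$$

All these quantities are moduli of fixed linear maps of the local unknowns. It therefore suffices to show that each left side vanishes when the right side does.

In that case $(q_{T,1},q_{T,2})$ and $(\overline{q_{S,1}},\overline{q_{S,2}})$ both solve $\xi_1=\omega\xi_2$, by (14). A solution of this equation is determined by its real parts, and also by its imaginary parts. If $T$ and $S$ have the same type, $j_e=0$ says that the two pairs share their real parts or their imaginary parts. On $\Gamma$, it says that the real parts of the first pair and the imaginary parts of the second form a third solution. In each case the pairs coincide. On the coast we have $\operatorname{Re}q_{T,1}=\operatorname{Re}q_{T,2}$ for a trace triangle and $\operatorname{Im}q_{T,1}=-\operatorname{Im}q_{T,2}$ for a flux triangle. Together with $q_{T,1}=\omega q_{T,2}$, either condition forces $q_{T,2}\in\mathbb R\omega$. This proves (15).

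Let $\mathcal E_z$ be the part of $\|x\|_{U_0}^2+\sum g_e|j_e|^2$ coming from triangles and edges that contain $z$. Put $q=q_{T_z^0,z}$. Choose $y_z=q$ if $Y_z=\mathbb C$, and $y_z=\operatorname{Re}q$ if $Y_z=\mathbb R$. At a scalar vertex, choose $y_z\in\mathbb R\omega$ with $\pi_{T_z^0}y_z=\pi_{T_z^0}q$. We show that, for each $T\ni z$,

$$
g|\pi_Ty_{T,z}-c_{T,z}|^2\lesssim\mathcal E_z, \tag{16}
$$

$$
\kappa|y_{T,z}-q_{T,z}|^2\lesssim\mathcal E_z\quad\text{if $T$ is unresolved}. \tag{17}
$$

Suppose first that all triangles at $z$ have one type. Consecutive corner values are equal (trace) or opposite (flux) up to $|j_e|$. The numbers $\pi_Ty_{T,z}$ obey the same rule exactly. The two sequences agree on $T_z^0$, except for a flux star with $Y_z=\mathbb R$. There $\pi_Ty_{T,z}=0$, and one circuit of the odd star gives $|c_{T,z}|\lesssim\sum_{e\ni z}|j_e|$. This proves (16) for such stars.

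Next we prove (17). If $z$ lies in a resolved triangle, its star consists of trace triangles, so (16) holds. If the star also contains an unresolved $T$, then $\kappa\simeq\sigma$ by (5), and so $\kappa|x_T|^2\lesssim\mathcal E_z$. This bounds $\kappa|q_{T,z}|^2$. With (16) it also bounds $\kappa|y_z|^2=4\kappa s_z^2$.

If $z$ lies in no resolved triangle, apply (15) around the star. It shows that $q_{T_z^m,z}$ differs from the $m$-fold conjugate of $q$ by $O((\mathcal E_z/\kappa)^{1/2})$. The difference $y_z-q$ obeys the same bound. For $Y_z=\mathbb R$ this follows from one full circuit, and on the coast it follows from the second part of (15). This proves (17).

In a star containing both types we have $\kappa\simeq g$, so (17) gives the remaining case of (16).

Edge values are averages of corner values, so (16) bounds $\|x-Ry\|_D$. The first sum in (11) is bounded by (16) and $\kappa\le\sigma$. The second is bounded by (14), (17) and $\sigma\le\kappa$. For the third, use (16) with $c_{T,1}-c_{T,2}=j_e$ on trace triangles, and with (13) and $c_{T,1}+c_{T,2}=0$ on flux triangles. Finally, $\sum_z\mathcal E_z\lesssim\|x\|_{\mathcal A}^2$ by (9). ∎

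### 3.5. Diagonal dominance and convergence

The coefficients $4$, $1$ and $-3$ in (12) make the currents balance where $\Gamma$ meets the coast. This balance gives diagonal dominance.

**Proposition 3.5.** *There is $t_0\lesssim1$ such that, for $t\ge t_0$, the form $L=tU_Y+K_Y$ is a direct summand of a matrix $\hat L$ with at most three unknowns per vertex and $O(N)$ nonzeros. The matrix $\hat L$ has positive diagonal and is strictly diagonally dominant by rows and by columns.*

*Proof.* The map

$$
y\mapsto\sqrt{2/3}\,(\operatorname{Re}y,\operatorname{Re}\omega y,\operatorname{Re}\omega^2y)
$$

is an isometry from $\mathbb C$ onto the real triples with zero sum. It turns conjugation and multiplication by $\omega$ into permutations. The lines $\mathbb R$ and $\mathbb R\omega$ become the zero-sum triples with two specified entries equal.

The form $U_Y$ is thus a sum of masses $m_z|y_z|^2$ and links $w|y_1-Qy_2|^2$, where $Q$ is plus or minus a permutation. Each term of $K_Y$ has the form $\varphi\,y_1\wedge Qy_2$ for one of these links. We regard $\varphi$ as a flow from 1 to 2. By (4), and because $\kappa\simeq g$ on $\Gamma$, we have $|\varphi|\lesssim w$.

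We claim that the net outflow at $z$ is $O(m_z)$. If all triangles at $z$ are resolved, the flows at $z$ are those of the circulation $\sum_T\nu_T\,\partial T/(16\sqrt3)$, and the net outflow is zero. Otherwise $m_z\gtrsim\sigma$. Replace all values of $\nu$ in the star by one of them, which changes each flow by $O(\sigma)$. The flows at $z$ then become those of

$$
\frac\nu{16\sqrt3}\,(4\,\partial\Omega_{\rm tr}-3\,\partial\Omega),
$$

where $\Omega_{\rm tr}$ is the union of the trace triangles. This is again a circulation, which proves the claim.

Choose $t_0$ so that $|\varphi|\le t_0w/2$ on every link and every net outflow has modulus at most $t_0m_z/2$. Extend $L$ by the same formulas to arbitrary triples. For each pair of entries that it joins, a link contributes $tw$ to both diagonal positions, and off-diagonal entries of moduli $tw\pm\varphi$. Hence every row and column is dominant with margin at least $tm_z/2$.

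Now impose equality of the two specified entries wherever $Y_z$ is a line. This adds two rows and the corresponding two columns, and it preserves dominance. Call the result $\hat L$. Each $Q$ preserves both the constant triples and the zero-sum triples. So $\hat L$ splits into a block on the constants and the block $L$. ∎

**Theorem 3.1.** *Assume (A1), (A2) and $\mathrm{Pe}\le1$. There are $t\ge t_0$ and $\rho<1$, depending only on the bounds in (A1) and (A2), such that*

$$
B=t^{-1}D^{-1}+R\,L^{-1}R^T
$$

*satisfies*

$$
\|(I-B\mathcal A)^mx\|_{\mathcal A}\lesssim\rho^m\|x\|_{\mathcal A}\qquad\text{for all }x\in X,\ m\ge0 .
$$

*Applying $B$ takes $O(N)$ operations and one solve with the diagonally dominant matrix $\hat L$.*

*Proof.* Apply Lemma 3.1 with

$$
\tilde X=X\times Y,\qquad\mathcal R(x,y)=x+Ry,\qquad\tilde U=D\oplus U_Y,\qquad\tilde K=0\oplus K_Y.
$$

Proposition 3.4 gives $\gamma_2\lesssim1$. The map $\mathcal R$ is bounded by (9) and Proposition 3.3, so (10) allows us to replace $\mathcal A$ by $K_0$ when estimating $\gamma_1$. Terms involving a first component are bounded by

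$$
|K_0(x,x')|\le\|x\|_D\|K_0x'\|_{D^{-1}}\lesssim\|x\|_D\|x'\|_{\mathcal A}.
$$

Proposition 3.3 bounds the remaining term, so $\gamma_1\lesssim1$. Proposition 3.5 gives the last statement. ∎

GMRES for $B\mathcal A$, run in the inner product of the symmetric part of $\mathcal A$, inherits the same bound for its residual.

## 4. Computational cost

We count exact arithmetic operations, including all setup, with the element matrices and Pe given. The data are *polynomially bounded* if, for a fixed $p$, the values of $\mathsf a$, $\mu$ and the triangle areas lie in $[N^{-p},N^p]$, and $|\mathsf b|\le N^p$. Constants may now depend on $p$. High probability means failure probability below any prescribed inverse power of the problem size.

### 4.1. Lowest-order elements

An *Eulerian Laplacian* is a matrix with nonpositive off-diagonal entries and zero row and column sums. We use the following result [9, Corollary 1.2]; see also [19, Corollary 3].

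> Let $E$ be an $n\times n$ Eulerian Laplacian with $m$ nonzeros, a connected graph, and a polynomially bounded ratio of edge weights. Given $r\perp\mathbf 1$ and $0<\delta<1/2$, one can compute in $O(m\log^{O(1)}n\log(1/\delta))$ operations a vector $\tilde x$ that satisfies $\|\tilde x-E^\dagger r\|_E\le\delta\|E^\dagger r\|_E$ with high probability.

**Theorem 4.1.** *Assume (A1), (A2) and polynomially bounded data. For lowest-order elements and any value of Pe, a randomized algorithm computes $\tilde u$ with $\|\tilde u-u\|_A\le N^{-p}\|u\|_A$, with high probability, in*

$$
O\big((1+\mathrm{Pe})\,N\log^{O(1)}N\big)
$$

*operations.*

*Proof.* First let $\mathrm{Pe}\le1$. Write $\hat L=\Delta-M_++M_-$, where $\Delta$ is diagonal and the nonnegative matrices $M_\pm$ collect the links of each sign. Using Gremban's doubling [16], put

$$
G=\begin{pmatrix}\Delta-M_+&-M_-\\-M_-&\Delta-M_+\end{pmatrix},\qquad
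E=\begin{pmatrix}G&-G\mathbf 1\\-\mathbf 1^TG&\mathbf 1^TG\mathbf 1\end{pmatrix}.
$$

By the bounds in the proof of Proposition 3.5, $E$ is an Eulerian Laplacian with polynomially bounded weight ratio. Every node is joined to the last one, so the graph is connected. If $\hat Ly=r$, then $E(y,-y,0)=(r,-r,0)$.

Given an approximate solution of this Eulerian system, subtract its last entry, antisymmetrize the two halves, and project onto zero-sum triples. The first step preserves the energy seminorm, and the other two are orthogonal projections in it. So we can apply $L^{-1}$ with any fixed relative error in $N\log^{O(1)}N$ operations.

By Lemma 3.1, the iteration of Theorem 3.1 still contracts uniformly. The maps from $\ell$ to the load of (7), and from $(x,\ell)$ back to $u$, are local and have polynomially bounded norms. Where the two recovered fluxes on an edge differ, we take either one. All norms involved are equivalent up to powers of $N$. Hence $O(\log N)$ iterations give any prescribed inverse polynomial accuracy.

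Now let $\Lambda=\mathrm{Pe}>1$. Let $A_\Lambda$ be the form (1) with $\mathsf a$ replaced by $\Lambda\mathsf a$. Its Péclet number is 1. In Richardson iteration for $A$ preconditioned by $A_\Lambda$, successive errors $e,e^+$ satisfy $A_\Lambda e^+=(A_\Lambda-A)e$. Therefore

$$
\|e^+\|_{A_\Lambda}^2=(\Lambda-1)(\mathsf ae,e^+)\le(1-\Lambda^{-1})\|e\|_{A_\Lambda}\|e^+\|_{A_\Lambda}.
$$

Inner solves with relative error $1/(4\Lambda)$ leave a contraction factor of at most $1-1/(2\Lambda)$. So $O(\Lambda\log N)$ outer steps suffice. There are polynomially many solver calls, and a union bound controls the failure probability. ∎

When $f/H$ is constant, the cost is nearly linear with no relation imposed among $h$, $k$, $\epsilon$ and $\beta$. For fixed Lipschitz $f/H$ it is nearly linear for $k\lesssim\epsilon/h$, whereas the bound in [20] is uniform for $k\lesssim\epsilon$.

### 4.2. Higher-order elements

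At higher order we obtain a bound that also involves the deformation radius.

**Corollary 4.1.** *Under the same assumptions, Theorem 4.1 holds for triangular Raviart–Thomas and Brezzi–Douglas–Marini elements of any fixed degree, with $1+\mathrm{Pe}$ replaced by*

$$
\Lambda=\max\Big\{1,\ \mathrm{Pe},\ \max_T\sup_T\frac{h_T^2f^2}{\beta H(1+Ck)}\Big\},
$$

*where $h_T$ is the diameter of $T$.*

*Proof.* The last quotient is $h_T^2\mathsf b^2/(\mu\mathsf a)$. The outer iteration just used therefore reduces the problem to $\Lambda=1$.

Let $u_0$ be the lowest-order field with the same edge fluxes as $u$. On each triangle, lift the mean-zero function $\nabla\cdot(u-u_0)$ to a field $u_1$ with zero normal trace, using a fixed right inverse of the divergence on the reference element [5]. The remainder is divergence-free and has zero net flux through each edge. Thus

$$
u=u_0+u_1+\nabla^\perp\psi,
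$$

where $\psi$ is continuous, piecewise polynomial, and zero at the vertices and on the coast. The divergences of $u_0$ and $u_1$ are orthogonal on each triangle. Scaling gives

$$
\|u\|_A^2\simeq\|u_0\|_A^2+\|u_1\|_A^2+\|\nabla^\perp\psi\|_A^2,
$$

$$
\|u_1\|_T\lesssim h_T\|\nabla\cdot u_1\|_T,\qquad\|\psi\|_T\lesssim h_T\|\nabla\psi\|_T .
$$

The energies of $u_1$ and $\psi$ are equivalent to diagonal forms in their coefficients.

Since $h_T|\mathsf b|\lesssim\sqrt{\mu a_T}$, we have $|(\mathsf bu_1^\perp,v)|\lesssim\|u_1\|_A\|v\|_A$. Let $\tilde{\mathsf b}$ be the continuous piecewise linear function whose vertex values are the star averages of $\mathsf b$. On $T$,

$$
|\mathsf b-\tilde{\mathsf b}|+h_T|\nabla\tilde{\mathsf b}|\lesssim a_T,\qquad h_T|\tilde{\mathsf b}|\lesssim\sqrt{\mu a_T}.
$$

Integration by parts gives

$$
(\mathsf b\nabla\psi,v)=((\mathsf b-\tilde{\mathsf b})\nabla\psi,v)-(\psi\nabla\tilde{\mathsf b},v)-(\tilde{\mathsf b}\psi,\nabla\cdot v)=O(\|\nabla^\perp\psi\|_A\|v\|_A).
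$$

Lemma 3.1 now applies to the three-part splitting, with $\tilde K=(\mathsf bu_0^\perp,u_0')$. Its only nondiagonal block is the lowest-order problem with coefficients $(t\mathsf a,\mathsf b,t\mu)$, which Theorem 4.1 solves. ∎

### 4.3. Dependence on the Péclet number

Finally, we give evidence that some dependence on Pe is unavoidable. Reductions in a similar spirit are known for other structured systems [21], for Maxwell's equations [2], and from determinants to planar matchings [13].

**Theorem 4.2.** *For each $p\ge1$ there is $p'$ with the following property. Let $n\ge2$, let $M\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$ have entries in $[-1,1]$, and suppose $\|M^{-1}\|\le n^p$. In $O(n^2)$ operations one can assemble a lowest-order system (1) on a uniform mesh of the unit square, with $N=O(n^2)$, piecewise constant depth, and*

$$
f=\beta=k=1,\qquad C=0,\qquad\epsilon=n^{-p'},\qquad1\le1/H\le1+1/n .
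$$

*If $\|\tilde u-u\|_A\le n^{-p'}\|u\|_A$, then the fluxes of $\tilde u$ through $n$ designated edges form a vector $\tilde x$ with $|M\tilde x-d|\le n^{-p}$.*

*Proof.* Divide the square into equal rectangular cells, with columns $j=1,\dots,n+1$ and horizontal grid lines $i=0,\dots,n+3$. Cut each cell along both diagonals. Set $w_{ij}=1$ for $i=0,1,n+2,n+3$. For $2\le i\le n+1$ set

$$
w_{ij}=2+M_{i-1,j}\quad(j\le n),\qquad w_{i,n+1}=2 .
$$

Give the horizontal edge $(i,j)$ the value $m_e=1/w_{ij}$. Give vertical edges the value $m_e=1$ in the bottom and top rows of cells, and $m_e=0$ elsewhere. Each triangle contains exactly one grid edge $e$, and on it we put $1/H=1+m_e/n$.

The divergence-free fields in $V_h$ are the fields $\nabla^\perp\psi$ with $\psi$ continuous, piecewise linear and zero on the coast. For such functions,

$$
K(\psi,\chi):=(H^{-1}(\nabla^\perp\psi)^\perp,\nabla^\perp\chi)=\frac12\sum_TH_T^{-1}\sum_l(\psi_l\chi_{l+1}-\psi_{l+1}\chi_l),
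$$

where $l$ runs counterclockwise over the vertices of $T$. Let $X_{ij}$ be the left-to-right increment of $\psi$ along edge $(i,j)$, divided by $w_{ij}$. Let $\chi_{ij}$ be the hat function at the center of the cell above that edge. Then

$$
2n\,K(\psi,\chi_{ij})=X_{ij}-X_{i+1,j}\quad(1\le i\le n+1),\qquad\sum_jw_{ij}X_{ij}=0. \tag{18}
$$

In the bottom and top rows $K(\psi,\chi_{ij})=0$, because the four values of $m_e$ agree. If $\psi$ vanishes at the cell centers, then $K(\psi,\chi)=0$ for the hat function $\chi$ of every interior grid vertex, because $H$ does not jump across grid edges.

Put $d_0=d_{n+1}=0$. Choose a functional $\ell_0$ on $V_h$ with

$$
2n\,\ell_0(\nabla^\perp\chi)=\frac12\sum_{i=1}^{n+1}(d_i-d_{i-1})\,\chi\big(\text{center of cell }(i,n+1)\big).
$$

This functional is explicit. Each of these center values is, up to sign, the flux of $\nabla^\perp\chi$ through an edge joining the center to the coast. By (18), the equations $K(\psi,\chi_{ij})=\ell_0(\nabla^\perp\chi_{ij})$ say that, for some $x_1,\dots,x_{n+1}$ and all $1\le i\le n+2$,

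$$
X_{ij}=x_j\quad(j\le n),\qquad X_{i,n+1}=x_{n+1}-\tfrac12d_{i-1}. \tag{19}
$$

The sum condition in (18) on lines $1$ and $n+2$ reads $\sum_{j\le n+1}x_j=0$. On the lines between them it then reads $Mx=d$.

Consequently $x=M^{-1}d$ defines a function $\psi^*$, zero at the centers, with $K(\psi^*,\chi)=\ell_0(\nabla^\perp\chi)$ for every $\chi$. Conversely, if some $\psi$ satisfies the center equations up to $\delta$, then (19) holds up to $O(n^2\delta)$ with $x_j=X_{1j}$. In that case $|Mx-d|\le n^{O(1)}\delta$.

Let $\tau=1/\epsilon$, take $\ell=\tau\ell_0$ in (1), and put $u^*=\nabla^\perp\psi^*$. The exponents $O(1)$ below depend on $p$ but not on $\tau$. The functional $\ell_0(v)-(H^{-1}u^{*\perp},v)$ vanishes on divergence-free fields. By the inf-sup condition [5], it equals $(\phi,\nabla\cdot v)$ for some $\phi\in W_h$ with $\|\phi\|\le n^{O(1)}$. Thus

$$
A(u-u^*,v)=\tau(\phi,\nabla\cdot v)-(H^{-1}u^*,v).
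$$

Since $\mu=\tau^2$, testing with $u-u^*$ gives $\|u\|_A\le n^{O(1)}$, and so $\|\nabla\cdot u\|\le n^{O(1)}/\tau$. The inf-sup condition then gives $\psi$ with $\|u-\nabla^\perp\psi\|\le n^{O(1)}/\tau$.

Test (1) with $\nabla^\perp\chi_{ij}$ and divide by $\tau$. This shows that $\psi$ satisfies the center equations up to $n^{O(1)}/\tau$. The numbers $X_{1j}$ are the upward fluxes of $\nabla^\perp\psi$ through line 1, and they differ from those of $\tilde u$ by at most $n^{O(1)}/\tau$. Taking $p'$ large enough finishes the proof. ∎

A solver of total cost $N^{1+o(1)}$ for all polynomially bounded tide systems would therefore solve these dense systems in $n^{2+o(1)}$ operations. We know of no such algorithm. This obstruction is conditional. It counts setup cost, and it does not show that the first power of Pe in Theorem 4.1 is optimal.

## 5. Conclusions

For lowest-order Raviart–Thomas tide models satisfying (A1) and (A2), the time step need not resolve the Rossby number. When $\mathrm{Pe}\le1$, diagonal scaling and one diagonally dominant solve give a convergence rate independent of the physical and discretization parameters. For polynomially bounded data the total cost is nearly linear in $N$ and at most linear in $1+\mathrm{Pe}$. Removing that last factor would give a nearly optimal solver for dense systems.

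We have not implemented the method or optimized its constants, and the directed Laplacian solvers behind Theorem 4.1 are mainly of theoretical interest. Theorem 3.1 allows any sufficiently accurate solver for $\hat L$, so nonsymmetric algebraic multigrid is a natural choice to test. The best power of Pe remains open, as does removing the deformation radius from the higher-order bound. Quadrilateral elements and open boundaries are not covered here.

## References

1. D. N. Arnold, F. Brezzi, Mixed and nonconforming finite element methods: implementation, postprocessing and error estimates, RAIRO Modél. Math. Anal. Numér. 19 (1985) 7–32.
2. Y. Augenstein, Maxwell's equations are universal for sparse linear algebra, arXiv:2610.38913.
3. W. Bauer, C. J. Cotter, J. Hope-Collins, Fully implicit timestepping methods for the rotating shallow water equations, arXiv:2508.02358.
4. J. D. Betteridge, C. J. Cotter, T. H. Gibson, M. J. Griffith, T. Melvin, E. H. Müller, Hybridised multigrid preconditioners for a compatible finite element dynamical core, arXiv:2210.11797.
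5. D. Boffi, F. Brezzi, M. Fortin, Mixed Finite Element Methods and Applications, Springer, 2013.
6. E. G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal. 46 (2008) 3264–3284.
7. X.-C. Cai, O. B. Widlund, Domain decomposition algorithms for indefinite elliptic problems, SIAM J. Sci. Statist. Comput. 13 (1992) 243–258.
8. M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, STOC 2017, arXiv:1611.00755.
9. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, FOCS 2018, arXiv:1811.10722.
10. C. J. Cotter, R. C. Kirby, Mixed finite elements for global tide models, Numer. Math. 133 (2016) 255–277.
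11. C. J. Cotter, R. C. Kirby, H. Morris, Weighted-norm preconditioners for a multi-layer tide model, arXiv:2207.02116.
12. C. J. Cotter, J. Shipton, Mixed finite elements for numerical weather prediction, J. Comput. Phys. 231 (2012) 7076–7091.
13. R. Curticapean, J. Wang, Planar perfect matching counting is as hard as determinants, arXiv:2606.03975.
14. I. A. Dynnikov, S. P. Novikov, Geometry of the triangle equation on two-manifolds, Mosc. Math. J. 3 (2003), arXiv:math-ph/0208041.
15. T. H. Gibson, L. Mitchell, D. A. Ham, C. J. Cotter, Slate: extending Firedrake's domain-specific abstraction to hybridized solvers for geoscience and beyond, arXiv:1802.00303.
16. K. D. Gremban, Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems, Ph.D. thesis, Carnegie Mellon University, 1996.
17. R. Hiptmair, J. Xu, Nodal auxiliary space preconditioning in H(curl) and H(div) spaces, SIAM J. Numer. Anal. 45 (2007) 2483–2509.
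18. T. J. R. Hughes, L. P. Franca, G. M. Hulbert, A new finite element formulation for computational fluid dynamics: VIII. The Galerkin/least-squares method for advective-diffusive equations, Comput. Methods Appl. Mech. Engrg. 73 (1989) 173–189.
19. A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, Y. Zhao, Eulerian graph sparsification by effective resistance decomposition, arXiv:2408.10172.
20. R. C. Kirby, T. Kernell, Preconditioning mixed finite elements for tide models, arXiv:2003.01632.
21. R. Kyng, P. Zhang, Hardness results for structured linear systems, FOCS 2017.
22. R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346–358.
23. A. Natale, J. Shipton, C. J. Cotter, Compatible finite element spaces for geophysical fluid dynamics, arXiv:1605.00551.
24. S. V. Nepomnyaschikh, Mesh theorems on traces, normalizations of function traces and their inversion, Soviet J. Numer. Anal. Math. Modelling 6 (1991) 223–242.
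25. J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, Computing 56 (1996) 215–235.
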